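# Coarse categorization and overfitting: an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Al-Najjar and Pai showed that a decision maker who wants sample payoffs to be uniformly close to expected payoffs must use few categories, and that sufficiently few categories achieve this goal. We give a short, self-contained proof of both statements in their setting of finite spaces and i.i.d. data. Necessity follows from a fact about rounding: a frequency in $t$ observations misses $1/(2t)$ by at least $1/(2t)$. Sufficiency follows from a standard variance bound. The resulting cap on the number of nonempty categories is independent of the number of observables whenever the tolerated error is below the largest payoff difference between two actions at the same outcome. Above that level, no such cap holds for all sample sizes.

*JEL classification:* D81

*Keywords:* Categorization; Overfitting; Empirical distribution; Uniform convergence

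## 1. Introduction

People often respond in the same way to situations they could tell apart. Al-Najjar and Pai [2] explain this behavior by a shortage of data: with too many categories, some rule will perform very differently in the sample than in expectation. Their main result, Proposition 1 in [2], has two parts. Keeping this discrepancy small requires few categories, and sufficiently few categories do keep it small.

Their proof draws on two substantial results of statistical learning theory. The first part uses a minimax lower bound for classes of given Vapnik–Chervonenkis (VC) dimension. The second uses a uniform deviation inequality for classes of given pseudo-dimension, together with three auxiliary lemmas.

The goal of this note is to prove both parts directly. The argument rests on two remarks:

1. *Rounding:* Sample frequencies are multiples of $1/t$. A category of probability $1/(2t)$ is therefore misestimated by at least $1/(2t)$, whatever the sample. A single rule can collect these errors across categories.
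2. *Variance:* The discrepancy of every rule is controlled by the errors in the frequencies of category–outcome pairs. These errors have total variance at most $1/t$.

The first remark is the simplification we contribute. It gives a lower bound that holds for every sample, so this part of the proof needs no random labels, no binomial estimates and no calculation of an expectation. The second remark is standard, and it replaces the pseudo-dimension argument entirely. Section 5.1 describes the antecedents of both.

Nothing is lost in the constants. Our inequalities imply those of [2] under the hypotheses of the results used there. The proof also shows when the first part has content. It gives a cap independent of the number of observables when the tolerance is below the largest payoff difference between two actions at the same outcome. For larger tolerances, no such cap holds for all sample sizes.

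## 2. The setting

We use the model of [2]. The sets of *observables* $X$, *outcomes* $Y$ and *actions* $A$ are finite and nonempty. Payoffs are given by $u:Y\times A\to\mathbb R$, which we take to be nonconstant.¹ A *decision rule* is a map $f:X\to A$. Under a distribution $P$ on $X\times Y$, it earns
$$E_Pf=\sum_{x,y}P(x,y)\,u\big(y,f(x)\big).$$
The data $s^t$ consist of $t\ge1$ independent draws from $P$, with empirical distribution $\nu=\nu(s^t)$.

Two features of the payoff function enter the bounds:
$$R=\max u-\min u,\qquad D=\max_{y,a,a'}\big(u(y,a)-u(y,a')\big).$$
The first is the range of payoffs. The second is the most that the choice of action can matter at a given outcome. Clearly $0\le D\le R$.

¹ If $u$ is constant, every discrepancy is zero and there is nothing to prove.

## 3. The decision procedure

The decision maker first commits to a set of rules $\mathcal F$, and then adopts a member with the highest sample payoff $E_\nu f$. As in [2], her exposure to overfitting is measured by
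$$\Delta_t(\mathcal F)=\sup_P\int \sup_{f\in\mathcal F}\big|E_{\nu(s^t)}f-E_Pf\big|\,dP^t. \tag{1}$$
She accepts $\mathcal F$ if $\Delta_t(\mathcal F)\le\epsilon$, where $\epsilon>0$ is her tolerance. The supremum over $f$ lies inside the integral. To bound (1) from below, we may therefore choose the rule after seeing the sample.

## 4. Categorization

### 4.1. Categories and their rules

**Definition 1.** A *categorization* with $K$ categories is a map $\kappa$ from $X$ onto $\{1,\dots,K\}$. Its categories are $X_k=\kappa^{-1}(k)$, and its rules are
$$\mathcal F_\kappa=\{g\circ\kappa \mid g:\{1,\dots,K\}\to A\}.$$

Requiring $\kappa$ to be onto means that empty categories are not counted. This convention is implicit in [2], since otherwise $K$ could be increased without changing $\mathcal F_\kappa$.

### 4.2. How many categories can the data support?

Define²
$$
k^+(t,\epsilon)=\begin{cases}1+4t\epsilon/D, & \epsilon\le D/2,\\[2pt] 1+\dfrac{t}{1-\epsilon/D}, & D/2<\epsilon<D,\\[6pt] \infty, & \epsilon\ge D,\end{cases}
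\qquad\qquad
k^-(t,\epsilon)=\left\lfloor\frac{4t\epsilon^2}{R^2|Y|}\right\rfloor .
$$

**Proposition 1.** *For every $t\ge1$, every $\epsilon>0$ and every categorization $\kappa$ with $K$ categories:*

1. *Necessity of coarseness: if $\Delta_t(\mathcal F_\kappa)\le\epsilon$, then $K\le k^+(t,\epsilon)$.*
2. *Sufficiency of coarseness: if $K\le k^-(t,\epsilon)$, then $\Delta_t(\mathcal F_\kappa)\le\epsilon$.*

*More precisely,*
$$\Delta_t(\mathcal F_\kappa)\ \ge\ \frac{D(K-1)}{4t}\qquad\text{if }K\le 2t+1, \tag{2}$$
*and, for every $K$,*
$$D\Big(1-\frac tK\Big)\ \le\ \Delta_t(\mathcal F_\kappa)\ \le\ \frac R2\sqrt{\frac{K|Y|}{t}}. \tag{3}$$

This contains Proposition 1 of [2], which assumes $\Delta_t(\mathcal F_\kappa)<\epsilon$ in part 1 and $K=k^-$ in part 2. The proof is in Section B.1.

For intuition, suppose the outcome is always the same, so that the only sampling error concerns how often each category occurs. Consider the rule that takes a good action on over-represented categories and a bad action elsewhere. The sample overstates its payoff in proportion to the total error in the frequencies. If $K-1$ categories each have probability $1/(2t)$, rounding alone forces this total to be at least $(K-1)/(2t)$.

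² Since $K\le|X|$, one may replace $k^+$ by $\min\{k^+,|X|\}$ to obtain a finite function. When $k^-=0$, part 2 is vacuous; with little data, even one category may be too many.

#### 4.2.1. How do the thresholds depend on data and stakes?

The formulas also give the comparative statics in Corollaries 1 and 2 and Proposition 2 of [2].

**Corollary 1.** *Both $k^+$ and $k^-$ are nondecreasing in $t$ and in $\epsilon$. Multiplying $u$ by $\theta>0$ has the same effect on them as dividing $\epsilon$ by $\theta$.*

#### 4.2.2. What happens at large tolerances?

The restriction $\epsilon<D$ for a finite cap reflects a feature of the model.

**Observation 1.** *Every categorization satisfies*
$$\Delta_t(\mathcal F_\kappa)\le\min\Big\{R,\ D+\frac{R}{2\sqrt t}\Big\}.$$

Thus, if $\epsilon>D$ and $t\ge R^2/(4(\epsilon-D)^2)$, every categorization is acceptable, however large $X$ is. When $D=R$, as in the forecasting problems of [2], this is true for all $\epsilon\ge D$ and all $t$.

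### 4.3. Comparison with the original bounds

Take $A=Y$ and $t\ge2$, and suppose $\delta=\min_{y\ne y'}|u(y,y)-u(y,y')|$ is positive. The proof in [2] obtains
$$\Delta_t(\mathcal F_\kappa)\ge\frac{(K-1)\delta}{2et}\Big(1-\frac1t\Big) \tag{4}$$
from Theorem 14.1 of Devroye et al. [6], which requires $K\le t+1$. Since $\delta\le D$, inequality (2) implies (4), and it does so on the larger range $K\le2t+1$.

The cap displayed in [2] is
$$1+\frac{2et^2\epsilon}{(t-1)\delta}. \tag{5}$$
It is printed without a restriction on $\epsilon$, but Observation 1 shows that it fails when $\epsilon\ge R$ and $X$ is large. Our $k^+$ is at most (5) whenever $\epsilon\le 3D/4$. This includes every tolerance that the right side of (4) can reach with $K\le t+1$.

For payoffs in $[0,1]$, the upper bound in [2] is
$$8\sqrt{\frac{(K|Y|)^2\ln (32e)+K|Y|\ln(te/8)}{t}}. \tag{6}$$
The upper bound in (3) is always smaller. The comparisons with (5) and (6) are verified in Section B.4.

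## 5. Discussion and conclusion

Both parts of the theorem concern errors in a table of frequencies. Rounding bounds these errors from below, and their variance bounds them from above. We close with the sources of these ideas and the limits of the argument.

### 5.1. Literatures on sampling error

*Lower bounds for learning:* The closest construction is the one behind the bound of Vapnik and Chervonenkis presented in [6, Theorem 14.1]. It puts mass $1/t$ on all but one of the points, assigns random labels, and computes the expected error on unobserved points. We borrow its pattern of many light points and one remaining point. Even if the labels are dropped, that route must still compute the expected unobserved mass and estimate $(1-1/t)^t$. Halving the light masses removes both steps.

*Counting unobserved points:* The lower bound in (3) is the familiar count behind no-free-lunch theorems; see Shalev-Shwartz and Ben-David [9, Chapter 5]. Used alone, it never gives a cap below $t$, so it cannot deliver the dependence on $t\epsilon$ in (5).

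*Rounding:* The difficulty of approximating a distribution by frequencies with a fixed denominator is well known. Reznik [8] computes the worst-case approximation error, in which half-step displacements play the same role as here. Lower bounds valid for every point set are also standard in discrepancy theory; see Aistleitner and Hinrichs [1]. We have not seen rounding used to prove the theorem of [2].

*Empirical distributions:* The bound $\sqrt{n/t}$ on the expected $\ell_1$ error of an empirical distribution on $n$ points is folklore. See Berend and Kontorovich [4] and Canonne [5]. Our upper bound is their calculation, applied to category–outcome pairs.

*General classes of rules:* Haussler's inequality [7], used in [2], applies far beyond categorization. So do the sharp rates of Alon et al. [3] in terms of fat-shattering dimension. Our proof relies on the partition structure and does not replace these results.

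### 5.2. Limits of the rounding argument

First, Proposition 1 concerns the discrepancy $\Delta_t$, as does the original. The environments in our lower bound have a constant outcome. Unlike the theorem in [6], they give no lower bound on the regret of an arbitrary learning procedure.

Second, (2) is linear in $K/t$, like (4), whereas the true order for fixed $u$ with $D>0$ and $2\le K\le t$ is $\sqrt{K/t}$. The sharper order can be obtained from our argument by adding a probabilistic estimate. Berend and Kontorovich [4, Lemma 6] show that a binomial variable $B$ with parameters $t\ge2$ and $q\in[1/t,1-1/t]$ satisfies $\mathbb E|B-tq|\ge\sqrt{tq(1-q)/2}$. Taking uniform probabilities in (9) below then gives
$$\Delta_t(\mathcal F_\kappa)\ge D\sqrt{\frac{K-1}{8t}},\qquad 2\le K\le t.$$
This refinement is not used elsewhere in the note.

## Appendix A. Two elementary facts

Write $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$. If $\sum_k z_k=0$, then
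$$\sum_k z_k^+=\sum_k z_k^-=\frac12\sum_k|z_k|. \tag{7}$$

The sample frequency of an event $C$ has mean $P(C)$ and variance $P(C)(1-P(C))/t$. Writing $\mathbb E$ for expectation over samples, we therefore have
$$\mathbb E\,|\nu(C)-P(C)|\le\sqrt{P(C)/t}. \tag{8}$$

## Appendix B. Proofs

### B.1. Proposition 1

**Proof of Proposition 1.** *Lower bounds.* Choose $y_0,a,a'$ with $u(y_0,a)-u(y_0,a')=D$, and choose a point $x_k$ in each category. Given a probability vector $(p_1,\dots,p_K)$, let $P$ put mass $p_k$ on $(x_k,y_0)$.

For a sample from $P$, set $z_k=\nu(x_k,y_0)-p_k$, so that $\sum_kz_k=0$. Let $f\in\mathcal F_\kappa$ take action $a$ on the categories with $z_k>0$, and action $a'$ on the others. By (7),
$$E_\nu f-E_Pf=u(y_0,a')\sum_kz_k+D\sum_kz_k^+=D\sum_kz_k^-=\frac D2\sum_k|z_k|. \tag{9}$$

If $K\le2t+1$, take $p_k=1/(2t)$ for $k<K$ and put the remaining mass on $k=K$. Frequencies are multiples of $1/t$, so $|z_k|\ge1/(2t)$ for each $k<K$. Hence (9) is at least $D(K-1)/(4t)$ for every sample. This proves (2).

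For arbitrary $K$, take $p_k=1/K$. At least $K-t$ categories are unobserved, and each has $z_k^-=1/K$. Hence (9) is at least $D(1-t/K)$ for every sample. This proves the lower bound in (3).

*Upper bound.* Fix any $P$. The $K|Y|$ cells $C=X_k\times\{y\}$ partition $X\times Y$. Each $f\in\mathcal F_\kappa$ has a constant payoff $u_f(C)$ on each cell. Let $c$ be the midpoint of the range of $u$. Since $\nu$ and $P$ both have total mass one,
$$|E_\nu f-E_Pf|=\Big|\sum_C\big(\nu(C)-P(C)\big)\big(u_f(C)-c\big)\Big|\le\frac R2\sum_C|\nu(C)-P(C)|.$$
The right side does not depend on $f$. By (8) and the Cauchy–Schwarz inequality, its expectation is at most
$$\frac{R}{2\sqrt t}\sum_C\sqrt{P(C)}\le\frac R2\sqrt{\frac{K|Y|}{t}}.$$
This proves the upper bound in (3).

*Thresholds.* Part 2 follows by rearranging the upper bound. For part 1, suppose $\Delta_t(\mathcal F_\kappa)\le\epsilon<D$, the case $\epsilon\ge D$ being trivial. The lower bound in (3) gives $K\le t/(1-\epsilon/D)$. If $\epsilon\le D/2$, this is at most $2t$, so (2) applies and gives $K\le1+4t\epsilon/D$. □

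### B.2. Corollary 1

**Proof of Corollary 1.** Each formula is nondecreasing in $t$ and $\epsilon$, and the two finite branches of $k^+$ agree at $\epsilon=D/2$. The thresholds depend on payoffs and tolerance only through $D/\epsilon$ and $R/\epsilon$. Multiplying $u$ by $\theta$ multiplies both ratios by $\theta$. □

### B.3. Observation 1

**Proof of Observation 1.** Two averages of $u$ differ by at most $R$, which gives the first bound.

For the second, write $u(y,a)=v(y)+h(y,a)$ with $v(y)=\min_a u(y,a)$, so that $0\le h\le D$. For any rule, $h$ contributes at most $D$ to the absolute discrepancy. The contribution of $v$ is the same for all rules. It has mean zero and variance at most $R^2/(4t)$, so its expected absolute value is at most $R/(2\sqrt t)$. □

### B.4. The comparisons in Section 4.3

Put $r=\epsilon/D$. Since $\delta\le D$, the cap (5) is at least $1+2etr$. For $r\le1/2$, this exceeds $k^+=1+4tr$. For $1/2<r\le3/4$, we have $r(1-r)\ge3/16>1/(2e)$, so it exceeds $k^+=1+t/(1-r)$.

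Finally, put $n=K|Y|\ge1$. Then
$$n^2\ln(32e)+n\ln(te/8)\ge n\ln(4e^2t)\ge n.$$
Thus (6) is at least $8\sqrt{n/t}$, while the upper bound in (3) is at most $\frac12\sqrt{n/t}$ when $R\le1$. □
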